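\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathcal{N}\!\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{Tight Bounds on the Complexity of Formally Verifying Two-Level Lattice Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how quickly a Two-Level Lattice (TLL) Neural Network (NN) with $S$ neurons and a fixed number $n\ge 2$ of inputs can be verified against convex polytopic specifications. The runtime bounds of existing verifiers have exponent $2n+O(1)$ in $S$ for general output constraints, and $n+O(1)$ for box-like ones. We halve both exponents. Specifically, for every $\eps>0$ we give exact, deterministic algorithms that spend time $S^{n+\eps}$ per general output constraint and $S^{n/2+\eps}$ per constraint on a single output, up to a polynomial in the bit length of the weights. The first algorithm recursively subdivides the input space while pruning the network. The second tests only a small set of candidate counterexamples, each of which solves a Linear Program (LP). Both also apply to one-step properties of LTI systems under TLL state feedback. Finally, we show that neither exponent can be lowered unless the Strong Exponential Time Hypothesis (SETH) fails.
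\end{abstract}

\section{Introduction}
Before a Neural Network (NN) is trusted to control a safety-critical system, one would like a proof that it meets its specification. The cost of finding that proof limits the size of the controllers that can be certified. Since the state dimension is dictated by the plant, while the size of the controller is a design choice, it is natural to study this cost for a fixed input dimension $n$ and a growing number of neurons $S$.

On the one hand, Ferlez and Shoukry \cite{FS} proved that this cost is \emph{polynomial} in $S$ for shallow NNs and for Two-Level Lattice (TLL) NNs. The latter architecture can represent every continuous piecewise-affine function \cite{AReN}. On the other hand, their polynomial for TLL NNs has large degree. The verifier uses one hyperplane for each \emph{pair} of local linear functions, and its runtime is bounded by that of $O(S^{2n+3})$ Linear Programs (LPs) per output constraint. The exponent was later reduced to $n+O(1)$, but only for box-like output constraints \cite{FKS}.

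In this paper, we find the optimal exponent in both settings. Theorem~\ref{thm:general} shows that a general output constraint can be verified in time roughly $S^{n}$. Theorem~\ref{thm:few} shows that roughly $S^{n/2+r-1}$ suffices when the constraint involves only $r$ outputs. The case $r=1$ includes all box-like constraints, all scalar networks, and forward invariance for single-input LTI systems; for $n=2$ it takes almost linear time. Theorem~\ref{thm:lower} shows that, under the Strong Exponential Time Hypothesis (SETH), the exponent $n$ is optimal in general and the exponent $n/2$ is optimal for $r=1$.

These results are asymptotic. The hidden constants are very large, and we make no claim about practical performance.

\noindent\textbf{Related work:}
NN verification is NP-hard when the input dimension may grow \cite{Katz}. Froese et al.\ \cite{FGHS} showed that, under the Exponential Time Hypothesis, the exponent must grow linearly in $n$ even for shallow NNs; their bound leaves the constant of proportionality open. For TLL NNs, the best bounds we know of are those of \cite{FS} and \cite{FKS}, and the former is reused for reachability in \cite{FS22}. From \cite{FKS} we take the observation that comparing a TLL output to a threshold turns $\max$ and $\min$ into union and intersection.

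Several geometric results are also close to ours. The linear regions of a sum of maxima of affine functions are counted in \cite{MRZ}, but a TLL constraint has one more level of nesting. Bounds on envelopes and their overlays \cite{Ede,KS} are stated in terms of pieces of constant complexity, and a single minimum of $N$ affine functions may need order $N^{\lceil n/2\rceil}$ such pieces. An arrangement of $M$ polyhedra with $N$ facets each has $O(M^nN^{\lfloor n/2\rfloor})$ faces \cite{ABC}. Even the smaller of this count and the count $N^n$ behind \cite{FKS} is about $S^{2n/3}$ when $M=\sqrt N$.

Our algorithms use hierarchical cuttings \cite{Cla,ChaCut} and the pair-and-discard idea of Megiddo \cite{Meg}. Proposition~\ref{prop:pairs} is in the spirit of the $\eps$-$t$-nets of \cite{Alon}. Proposition~\ref{prop:candidates} is an algorithmic form of Kovalev's bound on the number of holes in a union of convex sets \cite{Kov}; see also \cite{AS,ACDG}. Our lower bound goes through covering by slabs, whose planar case was treated under other hypotheses in \cite{GO,Fis}. It uses the standard device of carry-free digit encodings (see e.g.\ \cite{ALW}).

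\section{Preliminaries}

\subsection{Notation}
All parameters of networks and constraints are binary fixed-point numbers with at most $L$ digits, and we take $L$ to be at least the logarithm of the instance size. Runtimes count bit operations on a random-access machine. The notation $O^*(\cdot)$ suppresses a power of $L$ whose exponent depends only on the dimension; in particular, it absorbs logarithmic factors. The dimension and the small number $\eps>0$ are constants. Since $\eps$ is arbitrary, it suffices to prove our bounds with $O(\eps)$ in place of $\eps$ in the exponent.

We write $\overline{C}$ for the closure of a set $C$. Points are compared lexicographically, and the words \emph{lower} and \emph{higher} refer to this order. Simplices are closed.

\subsection{Two-Level Lattice (TLL) Neural Networks}
\begin{definition}[TLL NN \cite{AReN,FS}]
A \textbf{TLL NN of size} $(N,M)$ with $n$ inputs and $m$ outputs computes $\nn=(f_1,\dots,f_m)$, where
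\begin{equation}
f_\kappa(x)=\max_{1\le j\le M}\ \min_{i\in s^\kappa_j}\ \ell^\kappa_i(x).
\end{equation}
It is given by its \textbf{local linear functions} $\ell^\kappa_1,\dots,\ell^\kappa_N$, which are affine on $\R^n$, and its non-empty \textbf{selector sets} $s^\kappa_j\subseteq\{1,\dots,N\}$.
\end{definition}
The ReLU implementation contains $mM$ minimum networks with $N$ inputs each. Thus its number of neurons is proportional to
\[
S\triangleq m\cdot N\cdot M .
\]

\subsection{Hyperplanes and Hyperplane Arrangements}
We identify a non-constant affine function on $\R^d$ with the hyperplane on which it vanishes. The \textbf{regions} of an arrangement of hyperplanes are the connected components of the complement of their union.

\begin{definition}[Crossing and Splitting]
An affine function \textbf{crosses} a simplex $\Delta$ if it takes both a positive and a negative value on $\Delta$. An open convex polyhedron \textbf{splits} $\Delta$ if it meets $\Delta$ but does not contain $\Delta$.
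\end{definition}

We use the following published results. All of the algorithms in them are deterministic.

\begin{theorem}\label{thm:tools}
Fix $d$, and consider $N$ hyperplanes or half-spaces in $\R^d$ with $O(L)$-bit coefficients.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item An LP with these constraints can be solved in time $O^*(N)$ \cite{Meg}.
\item Their arrangement has $O(N^d)$ faces, and it can be built, with all incidences, in time $O^*(N^d)$ \cite{EOS,ESS}.
\item For $d\ge2$, a polytope defined by them has $O(N^{\lfloor d/2\rfloor})$ faces, and its vertices can be listed in time $O^*(N^{\lfloor d/2\rfloor})$ \cite{McM,ChaHull}.
\item The regions that meet the boundary of any one convex set have $O(N^{d-1}\log N)$ faces in total \cite{APS}.
\item Given non-negative weights and a constant $\rho\ge2$, one can find a \textbf{$(1/\rho)$-net} in time $O^*(N)$. This is a set of $O(\rho\log\rho)$ of the hyperplanes such that any simplex crossed by none of them is crossed by at most a $1/\rho$ fraction of the total weight \cite{HW,Mat}.
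\item An LP over a polytope defined by them can be solved with $L^{O(1)}$ time and $L^{O(1)}$ calls to an oracle that either accepts a query point or returns a violated constraint \cite[Theorem 6.4.9]{GLS}.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:flags}
We triangulate a polytope by recursively coning each face from one of its vertices. This uses at most one simplex per flag (maximal chain of faces). A small generic translation of the hyperplanes makes the polytope simple and refines its normal fan, so it does not decrease the number of flags. A simple polytope has $d!$ flags per vertex. Hence the counts in (b)--(d) also bound the total size of these triangulations, even for degenerate input.
\end{remark}

The next two propositions are standard consequences (cf.\ \cite{Cla}), which we prove in the form we need.

\begin{proposition}\label{prop:cut}
Fix $d$, $\eps$ and a sufficiently large integer $\rho$. Given a simplex $\Delta$ and $N$ weighted hyperplanes, one can subdivide $\Delta$ into at most $\rho^{d+\eps}$ simplices in time $O^*(N)$ so that:
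\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each is crossed by at most a $1/\rho$ fraction of the weight;
\item any open convex polyhedron splits at most $\rho^{d-1+\eps}$ of them; and
\item their bit length is at most $\rho^\eps$ times that of $\Delta$ and the hyperplanes.
\end{enumerate}
\end{proposition}
\begin{proof}
Form the arrangement of a $(1/\rho)$-net together with the facet hyperplanes of $\Delta$, and triangulate its regions inside $\Delta$. This yields $O(\rho^d\log^d\rho)$ simplices that satisfy (i). Each new vertex is the intersection of $d$ of these hyperplanes, so the bit length grows by a factor that depends only on $d$.

For (ii), write the polyhedron as $\{g>0\}$, where $g$ is a minimum of affine functions. For small $\theta>0$, the interior of each split simplex contains points with $g>\theta$ and points with $g<\theta$. It therefore meets the boundary of the convex set $\{g\ge\theta\}$. By Theorem~\ref{thm:tools}(d) and Remark~\ref{rem:flags}, there are $O(\rho^{d-1}\log^d\rho)$ such simplices. For large $\rho$, the factor $\rho^\eps$ dominates the constants and logarithms.
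\end{proof}

\begin{proposition}\label{prop:oracle}
Let $d\ge2$, and let $C$ be a non-empty bounded intersection of $N$ open half-spaces. After $O^*(N^{\lfloor d/2\rfloor+\eps})$ preprocessing, one can decide in time $O^*(1)$ whether a query point $z$ lies in $C$ and whether it lies in $\overline C$. If $z\notin\overline C$, one also obtains a violated constraint.
\end{proposition}
\begin{proof}
Fix a point $o\in C$ and a simplex $\Delta_0$ with $\overline C$ in its interior. It suffices to find a hyperplane that is hit first by the ray from $o$ through $z$.

Take a $(1/\rho)$-net of the current list of hyperplanes, and let $G$ be the intersection of $\Delta_0$ with the closed half-spaces of the net. Triangulate the boundary of $G$ and cone from $o$. For large $\rho$ this gives at most $\rho^{\lfloor d/2\rfloor+\eps}$ simplices. For each of them, recurse on the hyperplanes that cross it. Each list is shorter than its parent by a factor $\rho$, which gives the preprocessing bound.

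To answer a query, choose a simplex that contains the part of the ray inside $G$. A hyperplane that is hit strictly before the ray leaves $G$ crosses this simplex. So a first hit is found either in the net or in the list of that simplex. The search visits $O(\log N)$ nets of constant size.
\end{proof}

\section{Main Results}

\subsection{NN Verification Problem}
\begin{problem}\label{prob:main}
Let $\nn:\R^n\to\R^m$ be a NN, let $P_x\subset\R^n$ be a bounded convex polytope given by $\mathsf N_x$ inequalities, and let $\ell_{y,1},\dots,\ell_{y,\mathsf N_y}$ be affine functions on $\R^{n+m}$. Decide whether
\begin{equation}
\forall x\in P_x\ \ \forall i\,.\ \ \ell_{y,i}\big(x,\nn(x)\big)\le0 .
\end{equation}
\end{problem}
When the $\ell_{y,i}$ do not depend on $x$, they describe an output polytope $P_y$, and we recover \cite[Problem 1]{FS}. Dependence on $x$ allows closed-loop properties such as $Ax+B\,\nn(x)\in P_x$. As in the theorems of \cite{FS}, we regard $\mathsf N_x$ as fixed.

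The output constraints can be checked separately. Each asks whether a function
\begin{equation}\label{eq:Phi}
\Phi(x)=\ell_0(x)+\sum_{\kappa}c_\kappa f_\kappa(x),
\end{equation}
with $\ell_0$ affine, is non-positive on $P_x$. We say that the constraint \textbf{involves} output $\kappa$ if $c_\kappa\neq0$.

\subsection{Main Theorems}
For TLL NNs, \cite[Theorem 3]{FS} solves Problem~\ref{prob:main} at the cost of $\mathsf N_y\cdot O(m^{n+2}MN^{2n+3})$ LPs, each with $mN^2+\mathsf N_x$ constraints. We prove the following two upper bounds.

\begin{theorem}\label{thm:general}
Fix $n\ge1$ and $\eps>0$. For TLL NNs with any number of outputs, Problem~\ref{prob:main} can be solved deterministically in time
\begin{equation}
\mathsf N_y\cdot O^*\big(S^{\,n+\eps}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:few}
Fix $n\ge2$, $r\ge1$ and $\eps>0$. If every output constraint involves at most $r$ outputs, then Problem~\ref{prob:main} for TLL NNs can be solved deterministically in time
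\begin{equation}
\mathsf N_y\cdot O^*\big(S^{\,n/2+r-1+\eps}\big).
\end{equation}
In particular, the exponent is $n/2+\eps$ when $m=1$ or when $P_y$ is a box.
\end{theorem}

Recall that SETH \cite{IP} asserts the following: for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $V$ variables cannot be decided in time $O(2^{(1-\delta)V})$.

\begin{theorem}\label{thm:lower}
Assume SETH, let $\eps>0$, and let $P_x=[0,1]^n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $n\ge2$, there are a fixed $m$ and a fixed polytope $P_y\subset\R^m$ for which Problem~\ref{prob:main} for TLL NNs cannot be solved in time $S^{n-\eps}L^{O(1)}$.
\item For every $n\ge3$, Problem~\ref{prob:main} for TLL NNs with $m=1$ and $P_y=[0,1]$ cannot be solved in time $S^{n/2-\eps}L^{O(1)}$.
\end{enumerate}
\end{theorem}

Part (b) omits $n=2$ because in that case the bound of Theorem~\ref{thm:few} is already almost linear in the size of the network.

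Two limitations should be noted. First, the number $m$ in part (a) depends on $n$ and $\eps$, and we do not determine the optimal exponent for each individual $r\ge2$. Second, optimality refers to the worst case over all shapes $(N,M)$ with a given number of neurons. When $M$ is much larger than $N$, bounds that are linear in $M$, such as those of \cite{FS,FKS}, can be smaller than the ones displayed above. For $r=1$, our proof also yields a bound of that kind, namely $O^*(N^n+MN^{\lfloor n/2\rfloor})$ per constraint (see Proposition~\ref{prop:sweep}).

\subsection{Proof Sketch of Main Theorems}
\subsubsection{Theorem \ref{thm:general}}
We view $\Phi$ as a formula with about $S$ affine leaves, and we repeat the following steps, starting from a simplex that contains $P_x$.
\begin{enumerate}[label={\itshape Step \arabic*:},leftmargin=*]
\item Assign weights to the hyperplanes on which two sibling leaves are equal.
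\item Subdivide the simplex into about $\rho^n$ simplices by Proposition~\ref{prop:cut}.
\item On each of these, discard dominated leaves and recurse.
\end{enumerate}
With uniform weights, the number of \emph{pairs} of leaves falls by a factor $\rho$. This guarantees only a factor $\sqrt\rho$ for the number of leaves, which leads back to the exponent $2n$. The main point is that suitable weights reduce the number of \emph{leaves} by a factor of about $\rho$ (Proposition~\ref{prop:pairs}).

\subsubsection{Theorem \ref{thm:few}}
For $r=1$, the hard case asks whether $M$ convex polyhedra, built from $N$ shared half-spaces, cover $P_x$. If $M\ge N$, we can afford to sweep the whole arrangement. If $M\le N$, we show that the lowest uncovered point is one of $O(M^n)$ candidates. To test them, we subdivide space into about $M^n$ simplices. Where few polyhedra split a simplex, we test its candidates directly. Where many do, we sweep the local arrangement and charge the cost to those polyhedra.

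\subsubsection{Theorem \ref{thm:lower}}
We write a truth assignment into the digits of the $n$ inputs, leaving a few digit positions empty. Thanks to the empty positions, each clause can be read from the digits of one of a constant number of linear forms. A TLL NN then checks these forms.

\section{Algorithm to Verify General Polytopic Constraints}
We first find the weights for \emph{Step 1} and then analyze one round of the recursion. Theorem~\ref{thm:general} follows by iteration.

Given affine functions $\ell_1,\dots,\ell_K$ on $\R^n$ and a simplex $\Delta$, let $G_\Delta$ be the graph whose edges are the pairs $\{i,i'\}$ such that $\ell_i-\ell_{i'}$ crosses $\Delta$. Let $\omega(\Delta)$ be the size of its largest clique. Here $\Delta$ may be the convex hull of any $n+1$ points.

\begin{proposition}\label{prop:pairs}
For every $n$ and $\delta\in(0,1)$ there is an integer $K\ge2$ with the following property. For any $K$ affine functions on $\R^n$, there is a probability distribution $\pi$ on pairs of indices such that
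\begin{equation}\label{eq:pairs}
\omega(\Delta)\le K\cdot\big(\pi(\text{edges of }G_\Delta)+\delta\big)
\end{equation}
for every $\Delta$. It can be computed in time $O^*(1)$.
\end{proposition}
\begin{proof}
There are finitely many graphs $G_\Delta$. By the minimax theorem, it thus suffices to show that for every finitely supported distribution $\tau$ on simplices, some pair $e$ satisfies
\begin{equation}\label{eq:dual}
\Pr\nolimits_\tau[e\in G_\Delta]\ \ge\ \mathbb E_\tau[\omega(\Delta)]/K-\delta .
\end{equation}

Whether an affine function $\ell$ crosses $\Delta$ depends only on its signs at the vertices of $\Delta$. On the vertices of $t$ simplices, affine functions realize $O(t^{n+1})$ sign patterns. So the sets $\{\Delta:\ell\text{ crosses }\Delta\}$ have VC dimension bounded in terms of $n$. Draw $\Delta_1,\dots,\Delta_t$ independently from $\tau$. By uniform convergence \cite{VC} and Chebyshev's inequality, there is a $t$, \emph{depending only on $n$ and $\delta$}, for which the following both hold with positive probability:
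\begin{itemize}[leftmargin=*]
\item for every affine $\ell$, the fraction of the sample that $\ell$ crosses is within $\delta/3$ of $\Pr_\tau[\ell\text{ crosses }\Delta]$; and
\item the sample mean $\bar\omega$ of $\omega/K$ is at least $\mathbb E_\tau[\omega]/K-\delta/3$.
\end{itemize}
Set $K=\lceil3\cdot2^t/\delta\rceil$, and fix such a sample.

Choose a largest clique $A_u$ in each $G_{\Delta_u}$, and give index $i$ the signature $\sigma(i)=\{u:i\in A_u\}$. The average of $|\sigma(i)|/t$ over all $i$ is $\bar\omega$. At most $2^t<K$ indices have a signature that no other index has, and they contribute at most $2^t/K\le\delta/3$ to this average. Hence there are $i\ne i'$ with $\sigma(i)=\sigma(i')$ and $|\sigma(i)|/t\ge\bar\omega-\delta/3$. For each $u\in\sigma(i)$, both indices lie in the clique $A_u$, so $\ell_i-\ell_{i'}$ crosses $\Delta_u$. The two properties of the sample now give \eqref{eq:dual} for $e=\{i,i'\}$.

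To compute $\pi$, list the sign vectors that the differences $\ell_i-\ell_{i'}$ realize at points of $\R^n$; this takes a constant number of LPs. The $(n+1)$-tuples of these vectors determine all the graphs $G_\Delta$. Then \eqref{eq:pairs} is a linear system of constant size in $\pi$.
\end{proof}

\begin{definition}[Formula]
A \textbf{formula} is a rooted tree whose leaves are affine functions on $\R^n$ and whose internal nodes are $\min$, $\max$ or sum \textbf{gates} of any fan-in. Its \textbf{depth} is the largest number of gates on a path from the root. It is \textbf{reduced} if every sum gate has at most one leaf child and no gate has a leaf as its only child.
\end{definition}

A formula can be reduced in one bottom-up pass. We add together the leaf children of each sum gate, and we \textbf{collapse} a gate whose only child is a leaf into that leaf.

Fix a bound on the depth and a large integer $\rho$. Let $K$ be given by Proposition~\ref{prop:pairs} for $\delta=1/\rho$, and put
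\[
K_1=\rho K,\quad \Lambda=\rho K_1,\quad w(k)=k\cdot\min\{k-1,K_1\}.
\]
Note that $w(0)=w(1)=0$ and $0\le w(k+1)-w(k)\le2K_1$. For a gate $u$, let $k_u$ be its number of leaf children and $\lev(u)$ its distance from the root. The \textbf{potential} of a formula $F$ is the integer
\begin{equation}
\Psi(F)=\sum_{\text{gates }u}\Lambda^{\lev(u)}\,w(k_u).
\end{equation}
It is at most a constant times the number of leaves.

Call a gate a \emph{bottom} gate if all of its children are leaves. In a reduced formula, every bottom gate has $w(k_u)\ge2$. Moreover, every gate has a bottom gate in its subtree, and $k_u\le1+w(k_u)$. Thus a reduced formula is a single leaf if $\Psi=0$, and it has $O(\Psi)$ nodes otherwise.

\begin{proposition}\label{prop:round}
Given a simplex $\Delta$ and a reduced formula $F$ with $\Psi(F)>0$, one can compute the following in time $O^*(\Psi(F))$: a subdivision of $\Delta$ into at most $\rho^{n+\eps}$ simplices; and for each of these, $\Delta'$, a reduced formula $F'$ of no greater depth that equals $F$ on $\Delta'$ and satisfies
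\begin{equation}
\Psi(F')\le4\Psi(F)/\rho .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Weights.} At each $\min$ or $\max$ gate $u$, group the leaf children into blocks and weight the pairs within each block.
\begin{itemize}[leftmargin=*]
\item If $k_u\le K_1$, use one block and give each pair weight $2$.
\item If $k_u>K_1$, use blocks of size $K$, leaving fewer than $K\le k_u/\rho$ leaves ungrouped. Give pair $e$ the weight $K_1K\pi(e)$, where $\pi$ is the distribution of Proposition~\ref{prop:pairs} for its block.
\end{itemize}
In both cases the weights at $u$ add up to at most $w(k_u)$.

Apply Proposition~\ref{prop:cut} to the differences of all these pairs, with the weights at $u$ multiplied by $\Lambda^{\lev(u)}$. Constant differences cross nothing and are omitted. Fix a resulting simplex $\Delta'$, and let $X_u$ be the (unmultiplied) weight of the pairs at $u$ whose difference crosses $\Delta'$. Then
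\begin{equation}\label{eq:crossweight}
\sum_u\Lambda^{\lev(u)}X_u\le\Psi(F)/\rho .
\end{equation}

\emph{Pruning.} Suppose the difference of two leaves in one block does not cross $\Delta'$. Then one is at least the other throughout $\Delta'$, so one of them can be deleted without changing the value of the gate there. Repeat this until the survivors in each block form a clique of $G_{\Delta'}$. Let $k'_u$ be the number of leaf children left at $u$.

If $k_u\le K_1$, then $w(k'_u)=k'_u(k'_u-1)\le X_u$. If $k_u>K_1$, then summing \eqref{eq:pairs} over the blocks and adding the ungrouped leaves gives
\[
w(k'_u)\le K_1k'_u\le X_u+2K_1k_u/\rho=X_u+2w(k_u)/\rho .
\]
Sum gates contribute nothing to the potential. By \eqref{eq:crossweight}, the pruned formula has potential at most $3\Psi(F)/\rho$.

\emph{Reduction.} Let $F'$ be the result of reducing the pruned formula. The gates that remain keep their levels. A remaining gate $u$ gains at most one leaf for each child gate that collapses, and each such gain raises the potential by at most $2K_1\Lambda^{\lev(u)}$. Charge this amount to a bottom gate $b$ of $F$ in the subtree of the collapsed child. These subtrees are disjoint, so no $b$ is charged twice. Also, $b$ contributes at least $2\Lambda^{\lev(u)+1}$ to $\Psi(F)$. The total increase is therefore at most $(K_1/\Lambda)\Psi(F)=\Psi(F)/\rho$.
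\end{proof}

\begin{proposition}\label{prop:formula}
Let $F$ be a formula of fixed depth with $O(S)$ leaves on $\R^n$. In time $O^*(S^{n+\eps})$, one can subdivide any simplex into $O(S^{n+\eps})$ simplices on which $F$ is affine, and find the affine function on each.
\end{proposition}
\begin{proof}
Take $\rho$ so large that $\rho^\eps\ge4$. Reduce $F$, let $\Psi_0=O(S)$ be its potential, and apply Proposition~\ref{prop:round} recursively. After $t$ rounds there are at most $\rho^{(n+\eps)t}$ simplices, each with potential at most $\rho^{-(1-\eps)t}\Psi_0$. The recursion stops once this is below $1$, so $\rho^t=O(S^{1/(1-\eps)})$ throughout. Both the number of simplices and the sum of their potentials are thus $O(S^{n+O(\eps)})$.

Every leaf that arises is a sum of distinct original leaves, so it has $O(L)$ bits. By Proposition~\ref{prop:cut}(iii), the simplices have $O(\rho^{\eps t}L)=O(S^{O(\eps)}L)$ bits. This adds only $O(\eps)$ to the exponent.
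\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In \eqref{eq:Phi}, multiply each $c_\kappa$ into the local linear functions, exchanging $\min$ and $\max$ when $c_\kappa<0$. This writes $\Phi$ as a formula of depth three with at most $S+1$ leaves. Apply Proposition~\ref{prop:formula} to a simplex that contains $P_x$. On each resulting simplex $\Delta$, maximize $\Phi$ over $\Delta\cap P_x$ by one LP with $\mathsf N_x+n+1$ constraints. Repeat for each of the $\mathsf N_y$ output constraints.
\end{proof}

\section{Algorithm to Verify Constraints on Few Outputs}
The propositions in this section concern the following covering problem. At the end of the section, we reduce Problem~\ref{prob:main} to it.

\begin{problem}\label{prob:cover}
Fix $d\ge2$. We are given at most $N$ affine functions $\lambda_i$ on $\R^d$ with $O(L)$-bit integer coefficients, together with index sets that describe:
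\begin{itemize}[leftmargin=*]
\item at most $M$ open polyhedra $C_j=\{z:\lambda_i(z)>0\ \forall i\in s_j\}$;
\item at most $J$ \textbf{targets} $Q=\{z:\lambda_i(z)\ge0\ \forall i\in s(Q)\}$, all contained in a cube $[-B,B]^d$ with $B=2^{O(L)}$.
\end{itemize}
No index is used by both a target and some $C_j$. Decide whether there is a \textbf{witness}, i.e.\ a point that lies in some target and in no $C_j$.
\end{problem}

An instance is \textbf{generic} if any $d$ of the $\lambda_i$ have linearly independent gradients and no $d+1$ have a common zero. We obtain genericity by the perturbation of \cite{EC}.

\begin{proposition}\label{prop:generic}
Any instance of Problem~\ref{prob:cover} can be made generic without changing its answer. This adds $2d$ functions and takes time $O^*(1)$ per item of the input.
\end{proposition}
\begin{proof}
Translate the targets into $[0,2B]^d$, and add the inequalities of this cube to every target. Put $p_i(z)=1+\sum_{a=1}^d i^az_a$ and $\eta=2^{-cL}$ for a large constant $c$. Replace $\lambda_i$ by $\lambda_i+\eta p_i$ if it is used by a target, and by $\lambda_i-\eta p_i$ otherwise. Then clear denominators.

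Each determinant whose vanishing would violate genericity is an integer polynomial in $\eta$ with $O(L)$-bit coefficients. Its leading coefficient is a non-zero multiple of a Vandermonde determinant. Its non-zero roots therefore have modulus at least $2^{-O(L)}$, and the new instance is generic for large $c$.

Since $p_i>0$ on the cube, every witness remains a witness. Conversely, the perturbed cube inequalities confine the new targets to $[-4B,4B]^d$. So a new witness satisfies, up to an additive error $\eta2^{O(L)}$, an unperturbed system of the form
\[
\lambda_i\ge0\ \ (i\in s(Q)),\qquad \lambda_{i_j}\le0\ \ (\text{one }i_j\in s_j\text{ for each }j).
\]
The least error with which this system can be satisfied is the value of an LP in $d+1$ variables. By Cramer's rule, it is either $0$ or at least $2^{-O(L)}$. For large $c$ it must be $0$, so the original instance has a witness.
\end{proof}

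From now on we assume that instances are generic. The first algorithm sweeps the arrangement of the $\lambda_i$. The identity it relies on is a local form of the Lawrence--Varchenko decomposition \cite{Law,Var}.

\begin{proposition}\label{prop:sweep}
Problem~\ref{prob:cover} with one target can be solved in time $O^*(N^d+MN^{\lfloor d/2\rfloor})$.
\end{proposition}
\begin{proof}
Let $Q_0=Q$ be the target, and for $j\ge1$ let $Q_j=\{z\in Q:\lambda_i(z)\ge0\ \forall i\in s_j\}$. For a region $R$ of the arrangement, let $\chi(R)$ be the number of $j\ge0$ with $R\subseteq Q_j$. Then $R$ consists of witnesses exactly when $\chi(R)=1$. By genericity, any witness can be moved slightly into such a region: make the target functions that vanish there positive and the other vanishing functions negative. It thus suffices to compute $\chi$.

Let $v$ be a vertex of the arrangement, and let $I$ be the set of the $d$ indices that vanish at $v$. The regions around $v$ are indexed by $\sigma\in\{-1,+1\}^I$. We claim that
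\begin{equation}\label{eq:local}
\sum_\sigma\Big(\prod_{i\in I}\sigma_i\Big)\chi(R_\sigma)=\#\{j:v\text{ is a vertex of }Q_j\}.
\end{equation}
A polytope $Q_j$ that does not contain $v$ contributes nothing to either side. If $v\in Q_j$, then $R_\sigma\subseteq Q_j$ exactly when $\sigma_i=+1$ for all $i\in I$ that are constraints of $Q_j$. Its contribution to the left side is therefore $1$ if every $i\in I$ is a constraint of $Q_j$, and $0$ otherwise. The first case occurs exactly when $v$ is a vertex of $Q_j$, which proves \eqref{eq:local}.

Build the arrangement and list the vertices of every $Q_j$. By Theorem~\ref{thm:tools}(b) and (c), this gives all right sides of \eqref{eq:local} within the claimed time. Unbounded regions have $\chi=0$. Process the bounded regions in increasing order of their lowest vertices. If $v$ is the lowest vertex of $R$, then every edge of $R$ at $v$ ascends. Any other region around $v$ has an edge opposite to one of these, so it is unbounded or has already been processed. Thus \eqref{eq:local} determines $\chi(R)$ with $O(1)$ additions.
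\end{proof}

When $M\le N$, the full arrangement is too large, and we use the following points instead.

\begin{definition}[Candidate]
Let $I$ be a set of at most $d$ indices, and let $j_1,\dots,j_t$ be any $t=d-|I|$ indices of polyhedra. The highest point of
\begin{equation}\label{eq:cand}
\{z:\lambda_i(z)=0\ \forall i\in I\}\cap\overline{C_{j_1}}\cap\dots\cap\overline{C_{j_t}}\cap[-B,B]^d,
\end{equation}
if this set is non-empty, is called a \textbf{candidate of type} $I$.
\end{definition}

There are at most $M^{d-|I|}$ candidates of type $I$.

\begin{proposition}\label{prop:candidates}
Suppose a target $Q$ contains a witness, and let $v$ be the lowest one. Then $v$ is a candidate of type $I=\{i\in s(Q):\lambda_i(v)=0\}$.
\end{proposition}
\begin{proof}
The witnesses in $Q$ form a compact set, so $v$ exists. Let $I'$ consist of the indices in $\bigcup_js_j$ that vanish at $v$. If $|I|+|I'|<d$, then all of these functions vanish on a line through $v$. The points of that line near $v$ are witnesses in $Q$, which contradicts the choice of $v$. Hence $|I|+|I'|=d$, and these $d$ functions are affine coordinates centered at $v$.

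For $i\in I'$, let $e_i$ be the direction in which $\lambda_i$ increases while the other coordinates stay zero. For small $\theta>0$, the point $v-\theta e_i$ is still a witness in $Q$, so it is higher than $v$. Then $v+\theta e_i$ is lower than $v$ and lies in $Q$, so it is not a witness. Thus some polyhedron $C_{j(i)}$ contains $v+\theta e_i$ for arbitrarily small $\theta>0$, and $v\in\overline{C_{j(i)}}\setminus C_{j(i)}$. It follows that some constraint of $C_{j(i)}$ vanishes at $v$ and increases along $e_i$. That constraint can only be $\lambda_i$.

Now form the set \eqref{eq:cand} from the polyhedra $C_{j(i)}$, $i\in I'$. It contains $v$, and it lies in the cone $v+\sum_{i\in I'}\R_{\ge0}\,e_i$. Every $e_i$ descends, so $v$ is its highest point.
\end{proof}

\begin{remark}\label{rem:fast}
Apply Proposition~\ref{prop:oracle} to each non-empty set $C_j\cap(-2B,2B)^d$ and to the interior of each non-empty target. The latter is non-empty by genericity, and the other polyhedra and targets can be discarded. This costs $O^*((M+J)N^{\lfloor d/2\rfloor+\eps})$. Afterwards, a point of $[-B,B]^d$ can be tested against any one polyhedron or target in time $O^*(1)$. By $d$ successive applications of Theorem~\ref{thm:tools}(f), any one candidate can also be computed in time $O^*(1)$.
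\end{remark}

\begin{proposition}\label{prop:single}
Suppose that $M\le N$ and that there is one target $Q$, with $O(1)$ constraints. Then Problem~\ref{prob:cover} can be solved in time $O^*((NM)^{d/2+\eps})$.
\end{proposition}
\begin{proof}
Put $\nu=N/M$, so that $(NM)^{d/2}=M^d\nu^{d/2}$. By Remark~\ref{rem:fast}, we can afford to compute all $O(M^d)$ candidates whose type is a subset of $s(Q)$. We keep those that lie in $Q$.

\emph{The tree.} Start from a simplex that contains $[-B,B]^d$, and subdivide it recursively for $\lceil\log_\rho M\rceil$ levels. At each node, apply Proposition~\ref{prop:cut} with unit weights to the $\lambda_i$ that cross it. Discard any node that is contained in some $C_j$, since it has no witness.

A node $\Delta$ at level $t$ is crossed by at most $N/\rho^t$ functions. A function that has a zero on $\Delta$ without crossing it must vanish at a vertex of $\Delta$. By genericity, there are at most $d(d+1)$ of those. Since $\rho^t\le\rho N$, only $O(N/\rho^t)$ functions have a zero on $\Delta$.

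At $\Delta$ we store the polyhedra that split it, each with the list of its constraints that have a zero on $\Delta$. The other constraints of such a polyhedron are positive throughout $\Delta$. Passing one stored polyhedron down to the children therefore takes time $O^*(N/\rho^t)$, by Theorem~\ref{thm:tools}(a).

A polyhedron that splits a node also splits its parent. By Proposition~\ref{prop:cut}(ii), level $t$ thus stores at most $M\rho^{(d-1+\eps)t}$ polyhedra in total. Its number of nodes is at most $\rho^{(d+\eps)t}$, which obeys the same bound up to a constant because $\rho^t\le\rho M$. Summing over the levels, the tree is built in time
\[
O^*\big(NM^{d-1+O(\eps)}\big)\le O^*\big((NM)^{d/2+O(\eps)}\big).
\]
Here and below, the $O(\eps)$ also covers the growth in bit length, which is a factor $O(M^\eps)$ by Proposition~\ref{prop:cut}(iii).

\emph{The leaves.} Let $\mu_\Delta$ be the number of polyhedra that split a remaining leaf $\Delta$. All other polyhedra are disjoint from $\Delta$. The count above shows that
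\begin{equation}\label{eq:mu}
\sum_\Delta\mu_\Delta=O(M^{d+\eps}).
\end{equation}
Call $\Delta$ \emph{heavy} if $\mu_\Delta>\nu^{d/2}$, and \emph{light} otherwise.

For each heavy leaf, decide whether $Q\cap\Delta$ contains a witness, using Propositions~\ref{prop:generic} and~\ref{prop:sweep}. This instance has $O(\nu)$ functions and $\mu_\Delta$ polyhedra. Apart from bit lengths, it costs $O(\nu^d+\mu_\Delta\nu^{d/2})=O(\mu_\Delta\nu^{d/2})$. By \eqref{eq:mu}, all heavy leaves together cost $O^*(M^{d+O(\eps)}\nu^{d/2})$.

Finally, follow each candidate down the tree through nodes that contain it. If it reaches a light leaf, test it against the at most $\nu^{d/2}$ polyhedra stored there, and report it if it lies in none. This also costs $O^*(M^{d+O(\eps)}\nu^{d/2})$.

Both procedures report only true witnesses. Conversely, if a witness exists, then the lowest one is a candidate by Proposition~\ref{prop:candidates}. It never enters a discarded node, so it reaches a heavy or a light leaf. In either case a witness is reported.
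\end{proof}

\begin{proposition}\label{prop:many}
If $M\le N$, then Problem~\ref{prob:cover} with arbitrary targets can be solved in time $O^*((M+J)(NM)^{d/2+\eps})$.
\end{proposition}
\begin{proof}
Put $h=\lfloor d/2\rfloor$ and $W=N^hM^{d-h}\le(NM)^{d/2}$. We compute and test candidates as in Remark~\ref{rem:fast}.

There are at most $\sum_{a\le h}N^aM^{d-a}=O(W)$ candidates whose type has $|I|\le h$. Test each against all polyhedra and all targets, in total time $O^*((M+J)W)$.

For $|I|>h$, treat each target $Q$ separately. The type $I$ in Proposition~\ref{prop:candidates} is a subset of the $d$ constraints that are tight at some vertex of $Q$. By Theorem~\ref{thm:tools}(c), we can list the $O(N^h)$ such types, and each has at most $M^{d-h-1}$ candidates. Test these $O(W/M)$ candidates against $Q$ and all polyhedra, in time $O^*(W)$ per target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
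A constraint that involves no output is an LP. Since the claimed bound increases with $r$, we may assume that \eqref{eq:Phi} involves exactly the outputs $1,\dots,r$.

Suppose first that every $c_\kappa$ is positive. Then $\Phi$ is the maximum of $M^r$ concave functions, one for each choice of selector sets. Each is maximized over $P_x$ by an LP with $n+r$ variables and $O(N)$ constraints. The total time $O^*(M^rN)$ is within the bound because $n\ge2$.

Otherwise, assume that $c_r<0$. The maximum of $\Phi$ on $P_x$ is attained at a vertex of the arrangement formed by the constraints of $P_x$ and the differences $\ell^\kappa_i-\ell^\kappa_{i'}$. It is therefore a rational number with $O(L)$ bits. Hence the constraint is violated exactly when $\Phi(x)\ge\gamma$ for some $x\in P_x$, where $\gamma=2^{-cL}$ for a suitable constant $c$.

Let $d=n+r-1$ and $z=(x,y_1,\dots,y_{r-1})$, and define
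\[
y_r=\gamma-\ell_0(x)-\sum_{\kappa<r}y_\kappa,\qquad
\lambda^\kappa_i(z)=\ell^\kappa_i(x)-y_\kappa/c_\kappa .
\]
Then $\Phi(x)\ge\gamma$ if and only if some $y_1,\dots,y_{r-1}$ satisfy $c_\kappa f_\kappa(x)\ge y_\kappa$ for all $\kappa\le r$. We may take $y_\kappa=c_\kappa f_\kappa(x)$ for $\kappa<r$, so we may require $|y_\kappa|\le B=2^{O(L)}$ for those $\kappa$. The inequality $c_\kappa f_\kappa(x)\ge y_\kappa$ has the following meaning.
\begin{itemize}[leftmargin=*]
\item If $c_\kappa<0$, then $z$ lies in none of the $M$ open polyhedra $\{\lambda^\kappa_i>0\ \forall i\in s^\kappa_j\}$.
\item If $c_\kappa>0$, then $z$ lies in one of the $M$ closed polyhedra $\{\lambda^\kappa_i\ge0\ \forall i\in s^\kappa_j\}$.
\end{itemize}
Form a target for each way of choosing one closed polyhedron per positive $c_\kappa$, by intersecting the chosen polyhedra with $P_x\times[-B,B]^{r-1}$. After clearing denominators, we have an instance of Problem~\ref{prob:cover} with $rN+O(1)$ functions, at most $rM$ polyhedra and $J\le M^{r-1}$ targets. It has a witness exactly when the constraint is violated.

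If $M\ge N$, apply Proposition~\ref{prop:sweep} to each target. Up to $O^*(1)$ factors, the cost is
\[
M^{r-1}N^{n+r-1}+M^rN^{(n+r-1)/2}\le2\,(NM)^{n/2+r-1}.
\]
If $M<N$ and $r=1$, the only target is $P_x$, and Proposition~\ref{prop:single} applies. If $M<N$ and $r\ge2$, apply Proposition~\ref{prop:many}. Since $rM+J=O(M^{r-1})=O((NM)^{(r-1)/2})$, the exponent of $NM$ is $(r-1)/2+d/2+\eps=n/2+r-1+\eps$. In every case the theorem follows from $NM\le S$.
\end{proof}

\section{Matching Lower Bounds}
Both parts of Theorem~\ref{thm:lower} come from one encoding of $k$-SAT. The first proposition selects the digit positions that it uses.

\begin{proposition}\label{prop:digits}
Fix $n\ge2$, $k\ge1$ and $\eta\in(0,1/4)$. For every large $R$, there is a set $A\subseteq\{0,\dots,R-1\}$ with $|A|\ge(1-2\eta)R$ and the following property. For every $P\subseteq\{0,\dots,R-1\}$ with $|P|\le k$, there is an integer $s\in[1,\eta R/n]$ such that $A$ is disjoint from
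\[
Z_s(P)=\{p+es:\ p\in P,\ e\in\mathbb Z,\ 0<|e|<n\}.
\]
\end{proposition}
\begin{proof}
Omit each position from $A$ independently with probability $\eta$. By Markov's inequality, the size bound holds with probability at least $1/2$.

Fix $P$. Each set $Z_s(P)$ has at most $2nk$ elements, and each integer belongs to $Z_s(P)$ for at most $2nk$ values of $s$. So we can greedily choose $\Omega(R)$ pairwise disjoint sets $Z_s(P)$. They avoid $A$ independently, each with probability at least $\eta^{2nk}$. The probability that some $P$ has no suitable $s$ is thus at most $(R+1)^k\exp(-\Omega(R))$, which tends to $0$.
\end{proof}

\begin{proposition}\label{prop:encode}
Fix $n\ge2$, $k\ge1$ and $\delta>0$. There is a constant $T$ for which the following holds. From a $k$-CNF formula on $V$ variables, one can compute a power of two $U=O(2^{(1+\delta)V/n})$, linear forms $y_1,\dots,y_T$ on $\R^n$ with integer coefficients in $[0,U]$, and sets $Y_1,\dots,Y_T\subseteq\{0,\dots,U-1\}$, all in time $U\cdot V^{O(1)}$, such that:
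\begin{enumerate}[label=(\roman*),leftmargin=*]
\item if the formula is satisfiable, then some $x\in[0,U]^n$ has $y_t(x)\in Y_t$ for all $t$; and
\item otherwise, every $x\in\R^n$ has $\dist(y_t(x),Y_t)\ge1/(2nU)$ for some $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\eta$ with $(1+2\eta)/(1-2\eta)\le1+\delta$, and fix $R\ge1/\eta$ and $A$ as in Proposition~\ref{prop:digits}. Divide the variables into blocks indexed by $(a,p)\in\{1,\dots,n\}\times A$, each with at most $\beta=\lceil V/(n|A|)\rceil$ variables. Put
\[
q=2^{\beta+n},\qquad U=q^{\lceil(1+\eta)R\rceil}.
\]
Then $\log_2U\le(1+\delta)V/n+O(1)$.

Encode the truth values in block $(a,p)$ as an integer $x_{a,p}\in[0,2^\beta)$, and let $x_a=\sum_{p\in A}x_{a,p}\,q^p$. Let $X$ be the set of all integers of this form. The first $n$ linear forms are the coordinates $x_a$, each paired with the set $X$. The others are
\[
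y^{(s)}(x)=\sum_{a=1}^nq^{as}x_a,\qquad 1\le s\le\eta R/n .
\]
For $x\in X^n$, this sum is less than $U$ and has no carries in base $q$. Its digit in position $p+as$ is $\sum_{a'}x_{a',\,p+(a-a')s}$, where digits in positions outside $A$ are zero.

Consider a clause, and let $P$ be the set of positions $p$ of the blocks that contain its variables. Assign the clause to an $s$ with $Z_s(P)\cap A=\emptyset$. For each of its blocks $(a,p)$, the digit of $y^{(s)}(x)$ in position $p+as$ is then exactly $x_{a,p}$. So the clause can be evaluated from $y^{(s)}(x)$ alone. Pair $y^{(s)}$ with the set of integers in $[0,U)$ whose digits, read in this way, satisfy all clauses assigned to $s$.

Now a point $x\in X^n$ encodes a satisfying assignment exactly when every form takes a value in its set. This proves (i). For (ii), suppose that all distances at some $x$ are below $1/(2nU)$. Round $x$ to the nearest $x'\in X^n$. Each $y_t(x')$ is then an integer within $(nU+1)/(2nU)<1$ of $Y_t$, so it lies in $Y_t$. Hence the formula is satisfiable.
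\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps\le1/2$. Choose $\delta>0$ with $(1+\delta)(1-\eps/n)<1-\delta$. Let $k$ be given by SETH for this $\delta$, and apply Proposition~\ref{prop:encode} to a $k$-CNF formula. If some $Y_t$ is empty, then the formula is unsatisfiable, so assume that none is. Let $\gamma$ be the largest power of two not exceeding $1/(2nU)$, and put $D_t(x)=\dist(y_t(x),Y_t)$. The following statements are then equivalent:
\begin{itemize}[leftmargin=*]
\item the formula is unsatisfiable;
\item $\sum_tD_t\ge\gamma$ on $[0,U]^n$;
\item $\max_tD_t\ge\gamma$ on $[0,U]^n$.
\end{itemize}

\emph{(a)} For $Y=\{a_1<\dots<a_u\}$, comparing slopes and the value at $a_1$ shows that
\[
\dist(y,Y)=\sum_{i=1}^u|y-a_i|-\sum_{i=1}^{u-1}\Big|y-\tfrac{a_i+a_{i+1}}2\Big|-\tfrac{a_u-a_1}2 .
\]
Thus $D_t=f_{2t-1}-f_{2t}$, where each $f_\kappa$ is a concave function of one linear form and has at most $U+1$ pieces. Each $f_\kappa$ is the minimum of its pieces. After padding with unused local linear functions, these form a TLL NN with $m=2T$, $N=U+1$ and $M=1$, so $S=O(U)$. Subtract $\gamma$ from $f_1$, rescale the inputs to $[0,1]^n$, and divide all outputs by a power of two that brings them into $[-1,1]$. The formula is unsatisfiable exactly when this network maps $P_x$ into
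\[
P_y=\Big\{z\in[-1,1]^{2T}:\ \sum_t(z_{2t-1}-z_{2t})\ge0\Big\}.
\]

\emph{(b)} The function $\dist(y,Y)$ is also the maximum of $a_1-y$, $y-a_u$ and the terms $\min\{y-a_i,\,a_{i+1}-y\}$ for $i<u$. Hence $\max_tD_t-\gamma$ is a scalar TLL NN with $N,M=O(U)$, so $S=O(U^2)$. Rescale as before. The formula is unsatisfiable exactly when this network maps $P_x$ into $[0,1]$.

In both cases $L=O(V)$, and the network can be written down in time $U^{n-\eps}V^{O(1)}$; this uses $n\ge2$ in (a) and $n\ge3$ in (b). A verifier with the excluded runtime would therefore decide $k$-SAT in time $U^{n-\eps}V^{O(1)}=O(2^{(1-\delta)V})$. This contradicts the choice of $k$.
\end{proof}

\end{document}
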